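# Optimal approximation of nearest fixed points of nonexpansive semigroups from finitely many orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a deterministic method can locate the fixed point of a nonexpansive semigroup nearest to a given point, when it may inspect $N$ complete orbits. For semigroups on a whole Hilbert space of dimension at least $3N+1$, the best worst-case relative error is exactly $1/\sqrt{N+1}$, even for gradient flows of smooth convex functions. With long enough averaging times, the unrelaxed hybrid method comes within a factor 2 of this bound. In dimension $m\geqslant4$, the number of orbits needed for relative error $\varepsilon\in(0,1)$ is $m\log(1+1/(m\varepsilon^2))$, up to absolute constants.

*Keywords:* Nonexpansive semigroup; Metric projection; Hybrid method; Gradient flow; Oracle complexity

## 1. Introduction

Let $\mathcal S=\{T(s)\mid 0\leqslant s<\infty\}$ be a nonexpansive semigroup on a closed convex subset $C$ of a real Hilbert space $H$, and assume that its set $F(\mathcal S)$ of common fixed points is nonempty. For a given $x_0\in C$, we write
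$$z_0=P_{F(\mathcal S)}(x_0),\qquad d=\|x_0-z_0\|,\qquad \sigma_tx=\frac1t\int_0^tT(s)x\,ds .$$
Baillon and Brézis [2] proved that $\sigma_tx$ converges weakly, as $t\to\infty$, to a point $Rx\in F(\mathcal S)$. In general $Rx_0\neq z_0$, so the semigroup has to be restarted in order to reach $z_0$. Shimizu and Takahashi [15] did this by Halpern's procedure [5]. Nakajo and Takahashi [11], following Solodov and Svaiter [16] (see also Haugazeau [6]), used the hybrid method
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)\sigma_{t_n}x_n,\\ C_n=\{z\in C\mid \|y_n-z\|\leqslant\|x_n-z\|\},\\ Q_n=\{z\in C\mid \langle x_n-z,x_0-x_n\rangle\geqslant0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}\tag{1}$$
where $0\leqslant\alpha_n\leqslant a<1$ and $t_n\to\infty$. They showed that $x_n\to z_0$.

Each step of (1) follows one orbit for a very long time and retains only its mean. This raises a question. *If time is free and the whole of each orbit may be used, how many orbits are needed to locate $z_0$?*

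An *$N$-orbit method* is a deterministic rule which chooses points $q_1,\dots,q_N\in C$ and then an output $\hat x\in H$. After choosing $q_j$ it receives the entire curve $s\mapsto T(s)q_j$, $0\leqslant s<\infty$. Each choice may depend in any way on $C$, $x_0$ and the curves already received. We put
$$E_N(C,x_0)=\inf_{\text{methods}}\ \sup_{\mathcal S}\frac{\|\hat x-z_0\|}{d},$$
where $\mathcal S$ ranges over the nonexpansive semigroups on $C$ with $x_0\notin F(\mathcal S)\neq\emptyset$. For $C=H$ this number does not depend on $x_0$, and we denote it by $E_N(H)$. We prove that
$$E_N(H)=\frac1{\sqrt{N+1}}\qquad\text{if }\dim H\geqslant 3N+1,\tag{2}$$
and that
$$\frac{e^{-29N/m}}{5000\sqrt{N+1}}\leqslant E_N(\mathbf R^m)\leqslant\frac{40\,e^{-N/(64m)}}{\sqrt{N+1}}\qquad\text{if }m\geqslant4.\tag{3}$$
The upper bounds hold for every $C$. The lower bounds, which are the main results, hold already for gradient flows of $C^\infty$ convex functions with Lipschitz gradient. The value (2) is attained by a method that uses only the points $Rq_j$, so in the worst case the rest of an orbit gives no help at all. We also show that (1) is within a factor $2(1+a)/(1-a)$ of (2) when the $t_n$ are large enough in terms of $\mathcal S$ and $x_0$.

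The closest earlier results count evaluations of a mapping or of a subgradient. Under a linear error bound, the rate $O(n^{-1/2})$ was obtained by Pang [13] for Haugazeau's method and by Barros et al. [3] for Halpern's. Pang also proved a lower bound in a model that generalizes Haugazeau's method. Zhang et al. [17] showed that, without an error bound, zero-respecting first-order methods cannot approximate the optimal value over the minimizers of a convex function. For the residual $\|x-Tx\|$ of one nonexpansive mapping, the exact optimal rate is known [9,14]. These lower bounds do not apply to orbits, since a single orbit carries infinitely many gradients and ends at an exact solution.

Section 3 gives the upper bounds by adapting known arguments. Section 4 shows how to shrink the fixed point set of a gradient flow while keeping finitely many complete orbits exactly as they are. Section 5 uses this to prove the lower bounds by a resisting oracle in the sense of Nemirovsky and Yudin [12].

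## 2. Preliminaries

We denote the positive integers by $\mathbf N$, and we assume $N\in\mathbf N$. A nonexpansive semigroup on $C$ consists of nonexpansive mappings $T(s):C\to C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit is continuous. If $K$ is nonempty, closed and convex, then
$$\langle x-P_Kx,\,y-P_Kx\rangle\leqslant0,\qquad \|y-P_Kx\|^2\leqslant\|y-x\|^2-\|P_Kx-x\|^2\qquad(y\in K).\tag{4}$$
We put $\sigma_\infty=R$. The point $Rx$ is determined by the orbit of $x$, and
$$\|\sigma_tx-z\|\leqslant\|x-z\|\qquad(x\in C,\ z\in F(\mathcal S),\ 0<t\leqslant\infty).\tag{5}$$

We shall use Grünbaum's inequality for log-concave densities [10]: a closed half-space that contains the centroid of such a density carries at least the fraction $1/e$ of its mass. We also need the following result of Shimizu and Takahashi [15].

**Lemma 2.1.** *For a nonexpansive semigroup on a bounded closed convex set $X$ and for each $h\geqslant0$, we have $\|\sigma_tx-T(h)\sigma_tx\|\to0$ as $t\to\infty$, uniformly in $x\in X$.*

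## 3. Upper bounds for nonexpansive semigroups

In this section $C$ is arbitrary and $x_0\notin F(\mathcal S)\neq\emptyset$. We begin with Halpern's procedure for $R$.

**Theorem 3.1.** *Let $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Rx_n$ for $n\geqslant0$. Then $\|x_n-z_0\|\leqslant d/\sqrt{n+1}$. Hence $E_N(C,x_0)\leqslant1/\sqrt{N+1}$.*

**Proof.** We have $(n+2)(x_{n+1}-z_0)=(x_0-z_0)+(n+1)(Rx_n-z_0)$. The inner product of the two terms on the right is nonpositive by (4). Together with (5), this gives
$$(n+2)^2\|x_{n+1}-z_0\|^2\leqslant d^2+(n+1)^2\|x_n-z_0\|^2 .$$
By induction, $(n+1)^2\|x_n-z_0\|^2\leqslant(n+1)d^2$. □

For the hybrid method, let $X=\{x\in C\mid\|x-z_0\|\leqslant d\}$ and
$$\omega(t)=d^{-2}\sup_{x\in X}\langle x_0-z_0,\sigma_tx-z_0\rangle\qquad(0<t\leqslant\infty).$$
Then $\omega\geqslant0$ and $\omega(\infty)=0$. Moreover, $\omega(t)\to0$ as $t\to\infty$. Indeed, $X$ is invariant, so Lemma 2.1 and the demiclosedness of $I-T(h)$ show that every weak cluster point of $\sigma_{s_k}u_k$, with $u_k\in X$ and $s_k\to\infty$, lies in $F(\mathcal S)$. The claim then follows from (4).

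**Theorem 3.2.** *Let $\{x_n\}$ be generated by (1), where $0\leqslant\alpha_n\leqslant a<1$ and $t_n\in(0,\infty]$ satisfies $\omega(t_n)\leqslant 1/(2(n+2)^2)$ for every $n$. Then*
$$\|x_n-z_0\|\leqslant\frac{1+a}{1-a}\cdot\frac{2d}{\sqrt{n+1}} .$$

**Proof.** As in [11], (5) implies that $\{x_n\}$ is well defined and that $F(\mathcal S)\subset C_n\cap Q_n$. We may assume $d=1$. Put $\kappa=(1+a)/(1-a)$ and $\delta_n=1-\|x_n-x_0\|^2$. Since $z_0,x_{n+1}\in Q_n$, we get
$$\|x_n-z_0\|^2\leqslant\delta_n,\qquad\|x_{n+1}-x_n\|^2\leqslant\delta_n-\delta_{n+1}.\tag{6}$$
In particular $x_n\in X$. From $x_{n+1}\in C_n$ we have $\|y_n-x_n\|\leqslant2\|x_{n+1}-x_n\|$, and so
$$\|\sigma_{t_n}x_n-x_{n+1}\|\leqslant\frac{\alpha_n}{1-\alpha_n}\|y_n-x_n\|+\|y_n-x_{n+1}\|\leqslant\kappa\|x_{n+1}-x_n\|.$$
Also, $\|\sigma_{t_n}x_n-x_0\|\geqslant\langle\sigma_{t_n}x_n-x_0,z_0-x_0\rangle\geqslant1-\omega(t_n)$. Therefore
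$$\kappa\|x_{n+1}-x_n\|\geqslant1-\sqrt{1-\delta_{n+1}}-\omega(t_n)\geqslant\frac{\delta_{n+1}}2+\frac{\delta_{n+1}^2}8-\omega(t_n).$$

Let $k=n+2$, and suppose that $\delta_{n+1}>4\kappa^2/k$. Then $k>4$, and the last inequality gives $\|x_{n+1}-x_n\|\geqslant\frac{2\kappa}k\left(1+\frac3{4k}\right)$. Hence $\|x_{n+1}-x_n\|^2\geqslant4\kappa^2/(k(k-1))$, and (6) yields $\delta_n>4\kappa^2/(k-1)$. Since $\delta_0=1$, it follows by induction that $\delta_n\leqslant4\kappa^2/(n+1)$ for all $n$. Now use (6). □

For finite dimensions we need a center-of-gravity method with soft cuts. We claim no novelty for it. The Gaussian comparison is that of Kakade and Ng [8], and cutting-plane bounds with the same kind of dependence on the dimension appear in [18].

**Lemma 3.3.** *Let $p\in\mathbf R^m$ and $r,\eta>0$. There is a rule which chooses $q_j\in\mathbf R^m$ as a function of unit vectors $v_1,\dots,v_{j-1}$ and has the following property. If some $z$ satisfies $\|z-p\|\leqslant r$ and $\langle v_j,z-q_j\rangle\geqslant\eta$ for $1\leqslant j\leqslant L$, then*
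$$L\leqslant4m\log\left(1+\frac{9r^2}{m\eta^2}\right).$$

**Proof.** Put $\tau=\eta/3$ and $\nu^2=\tau^2+r^2/m$. Let $W_0$ be the Gaussian density with mean $p$ and covariance $\nu^2I$. Let $q_j$ be the centroid of $W_{j-1}$, and set
$$W_j(w)=W_{j-1}(w)\exp\left(-\max\{0,\,1-\langle v_j,w-q_j\rangle/\eta\}^2\right).$$
Each $W_j$ is log-concave. The new factor is at most $1$ everywhere, and at most $1/e$ where $\langle v_j,w-q_j\rangle\leqslant0$. By Grünbaum's inequality,
$$\int W_L\leqslant(1-e^{-1}+e^{-2})^L\leqslant e^{-L/4}.$$

Let $\psi$ be the Gaussian density with mean $z$ and covariance $\tau^2I$. For $j\leqslant L$, the maximum above is at most $|\langle v_j,w-z\rangle|/\eta$. So Jensen's inequality gives
$$\log\int W_L\geqslant\int\psi\log\frac{W_L}\psi\geqslant-\frac L9-\frac{\|z-p\|^2+m\tau^2}{2\nu^2}+\frac m2-\frac m2\log\frac{\nu^2}{\tau^2}\geqslant-\frac L9-\frac m2\log\frac{\nu^2}{\tau^2}.$$
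Thus $5L/36\leqslant(m/2)\log(\nu^2/\tau^2)$, which implies the assertion. □

**Theorem 3.4.** *If $C\subset\mathbf R^m$, then $E_N(C,x_0)\leqslant40\,e^{-N/(64m)}/\sqrt{N+1}$.*

**Proof.** By Theorem 3.1 we may assume that $t=N/m\geqslant8$. Spend $m$ orbits on the method of Theorem 3.1, and put $p=x_m$, $y_0=Rx_0$ and $\bar d=\|y_0-x_0\|$. Then $d\leqslant\bar d\leqslant2d$ and $\|p-z_0\|\leqslant r:=\bar d/\sqrt m$.

Apply the rule of Lemma 3.3 with $\eta=3\bar de^{-t/16}/m$ for $L=N-m$ steps. At step $j$, use one orbit to find $y_j=RP_Cq_j$, so that $\|y_j-z_0\|\leqslant\|q_j-z_0\|$. There are two cases.

If $\|y_j-q_j\|\geqslant2\eta$, take $v_j=(y_j-q_j)/\|y_j-q_j\|$. Then $\langle v_j,z_0-q_j\rangle\geqslant\|y_j-q_j\|/2\geqslant\eta$.

Otherwise take a unit vector $v_j$ with $\langle v_j,x_0-q_j\rangle=\|x_0-q_j\|$. Then $\langle v_j,z_0-q_j\rangle\geqslant\|y_j-x_0\|-d-2\eta$.

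We have $4m\log(1+e^{t/8})\leqslant4m\log2+N/2<L$. By Lemma 3.3, some $j$ must therefore satisfy $\|y_j-x_0\|<d+3\eta$. Let $\hat x$ be a point of $\{y_0,\dots,y_L\}\subset F(\mathcal S)$ nearest to $x_0$. Then $\|\hat x-x_0\|\leqslant\min\{2d,d+3\eta\}$, and (4) gives
$$\|\hat x-z_0\|^2\leqslant9d\eta\leqslant54d^2e^{-t/16}/m .$$
Since $N+1\leqslant2tm$ and $te^{-t/32}\leqslant32/e$, we obtain $(N+1)\|\hat x-z_0\|^2\leqslant1600\,d^2e^{-t/32}$. □

## 4. Gradient semigroups with prescribed orbits

Let $\mathcal G$ be the class of convex $C^\infty$ functions $f:H\to[0,\infty)$ such that

(i) the gradient and the Hessian of $f$ are bounded;

(ii) the values of $\nabla f$ span a finite-dimensional subspace $V(f)$;

(iii) $Z(f)=\{x\mid f(x)=0\}$ is nonempty.

For $f\in\mathcal G$, the equation $u'=-\nabla f(u)$ defines a nonexpansive semigroup $\{T_f(s)\}$ on $H$ whose fixed point set is $Z(f)$. The orbit of $x$ converges weakly to a point $R_fx\in Z(f)$ [4]. It lies in $x+V(f)$, so the convergence is strong. The mapping $R_f$ is a nonexpansive retraction onto $Z(f)$, and $R_fT_f(s)=R_f$.

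Define $\theta:\mathbf R\to[0,\infty)$ by $\theta(t)=0$ for $t\leqslant0$ and $\theta'(t)=e^{-1/t}$ for $t>0$. This function is convex and $C^\infty$, with $0\leqslant\theta'\leqslant1$ and $\theta''$ bounded.

Let $D=\{x\mid g(x)\leqslant0\}$ be a half-space that meets $Z(f)$, where $g$ is continuous, affine and nonconstant. For $\delta>0$, put
$$f_\delta=f+\theta(\delta g-f),\qquad\text{so that}\qquad\nabla f_\delta=\nabla f+\theta'(\delta g-f)\,(\delta\nabla g-\nabla f).\tag{7}$$
The function $(u,v)\mapsto u+\theta(v-u)$ is convex and nondecreasing in each variable. It follows that $f_\delta\in\mathcal G$, $Z(f_\delta)=Z(f)\cap D$ and $V(f_\delta)\subset V(f)+\mathbf R\nabla g$.

**Lemma 4.1.** *Let $x\in H$.*

(a) *If $R_fx\in\operatorname{int}D$, then for all sufficiently small $\delta$ we have $T_{f_\delta}(s)x=T_f(s)x$ for every $s\geqslant0$.*

(b) *If $y\in Z(f)$ and $P_Dy\in Z(f)$, then $\limsup_{\delta\to0}\|R_{f_\delta}x-P_Dy\|\leqslant\|R_fx-y\|$.*

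**Proof.** (a) The set $\Gamma=\{T_f(s)x\mid s\geqslant0\}\cup\{R_fx\}$ is compact. The only zero of $f$ on $\Gamma$ is $R_fx$, and $g(R_fx)<0$. So $f$ is bounded below by a positive number on $\Gamma\cap\{g\geqslant0\}$. For small $\delta$ we then have $\delta g\leqslant f$ on $\Gamma$, and (7) gives $\nabla f_\delta=\nabla f$ on $\Gamma$. Thus the orbit of $x$ for $f$ solves the equation for $f_\delta$.

(b) On the segment from $y$ to $P_Dy$ we have $f=0$ and $\nabla f=0$, and hence $\nabla f_\delta=\delta\theta'(\delta g)\nabla g$. So the orbit of $y$ for $f_\delta$ runs along this segment, and $R_{f_\delta}y=P_Dy$. For every $t\geqslant0$ it follows that
$$\|R_{f_\delta}x-P_Dy\|=\|R_{f_\delta}T_{f_\delta}(t)x-R_{f_\delta}y\|\leqslant\|T_{f_\delta}(t)x-y\|.$$
The monotonicity of $\nabla f_\delta$ gives
$$\|T_{f_\delta}(t)x-T_f(t)x\|\leqslant\int_0^t\big\|(\nabla f_\delta-\nabla f)(T_f(s)x)\big\|\,ds .$$
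The right side tends to $0$ with $\delta$, by (7) and the inequality $\theta'(\delta g-f)\leqslant\theta'(\delta|g|)$. Let $\delta\to0$ and then $t\to\infty$. □

**Lemma 4.2.** *Let $f\in\mathcal G$, let $D_1,\dots,D_K$ be closed half-spaces with $Z(f)\cap D_1\cap\dots\cap D_K\neq\emptyset$, let $A,B\subset H$ be finite, and let $\eta>0$. Assume that, for $1\leqslant k\leqslant K$,*

(a) *$R_fx\in\operatorname{int}D_k$ for all $x\in A$;*

(b) *$P_{D_k}\cdots P_{D_1}R_fx\in Z(f)\cap D_1\cap\dots\cap D_k$ for all $x\in B$.*

*Then there is $\tilde f\in\mathcal G$ such that $Z(\tilde f)=Z(f)\cap D_1\cap\dots\cap D_K$, the points of $A$ have the same orbits for $\tilde f$ as for $f$, and*
$$\|R_{\tilde f}x-P_{D_K}\cdots P_{D_1}R_fx\|<\eta\qquad(x\in B).$$
*Moreover, $V(\tilde f)$ lies in the span of $V(f)$ and the normals of the $D_k$.*

**Proof.** Apply (7) with $D_1,\dots,D_K$ in turn. Just before the $k$th application, the current function has zero set $Z(f)\cap D_1\cap\dots\cap D_{k-1}$. For $x\in B$, this set contains both $y=P_{D_{k-1}}\cdots P_{D_1}R_fx$ and $P_{D_k}y$. By Lemma 4.1, a small $\delta$ preserves the orbits of the points of $A$ and increases the error for each point of $B$ by less than $\eta/K$. □

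We refer to the passage from $f$ to $\tilde f$ as *adding* $D_1,\dots,D_K$. The following observation helps to check (b).

(∗) If the inner normals of two half-spaces $D$ and $D'$ have a nonnegative inner product, then $P_D(D')\subset D'$.

Indeed, $P_D$ adds a nonnegative multiple of the inner normal of $D$.

## 5. Lower bounds for gradient semigroups

Let $C=H$, and fix an $N$-orbit method. We start from $f=0$ and modify $f$ while the method runs. When the method chooses a point, we may add half-spaces, and we then answer with the orbit for the new function. In every use of Lemma 4.2, $A$ is the set of points already answered. Thus all the answers are orbits for the final function, and on that function the method makes the same choices and gives the same output.

In the first theorem, each new orbit makes almost half a turn in a new plane. This carries it far enough to satisfy all later constraints, so that it reveals none of them. Turning a vector by many small projections is familiar from Hundal's example [7]; compare also Baillon [1].

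**Theorem 5.1.** *Let $\dim H\geqslant3N+1$ and $\varepsilon>0$. For every $N$-orbit method on $H$ there is $f\in\mathcal G$, with $x_0\notin Z(f)$, for which*
$$\|\hat x-z_0\|\geqslant\left(\frac1{\sqrt{N+1}}-\varepsilon\right)d .$$
*Consequently, (2) holds.*

**Proof.** We may assume $x_0=0$. Fix an integer $M\geqslant3$ and $0<\eta<1/(N+1)$, and put
$$\phi=\frac\pi M,\qquad c=\frac1{1+\cos^M\phi}\in\left(\tfrac12,1\right),\qquad\beta_j=1-j\eta .$$
We shall choose orthonormal vectors $w_1,b_1,\dots,w_N,b_N$ one pair at a time. From them we define $p_0=0$ and
$$a_j=p_{j-1}+\sqrt{1-\|p_{j-1}\|^2}\,w_j,\qquad p_j=\frac c{1+(j-1)c}\sum_{i=1}^ja_i .$$
By induction, the $a_j$ are unit vectors with $\langle a_i,a_j\rangle=c$ for $i\neq j$, and
$$\langle p_j,a_i\rangle=c\quad(i\leqslant j),\qquad c-\|p_j\|^2=\frac{c(1-c)}{1+(j-1)c}>0.\tag{8}$$
The vector $p_j-p_{j-1}$ lies in the span of $w_1,\dots,w_j$ and is orthogonal to $a_1,\dots,a_{j-1}$. So it is a multiple of $w_j$.

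We construct $f_0=0,f_1,\dots,f_N\in\mathcal G$ so that $V(f_j)\subset\operatorname{span}\{w_i,b_i\mid i\leqslant j\}$ and
$$\langle p_j,R_{f_j}q_i\rangle>\beta_{j+1}\qquad(1\leqslant i\leqslant j).\tag{9}$$
Suppose that $f_{j-1}$ has been constructed and that the method chooses $q_j$. Let $L_j$ be the span of $q_1,\dots,q_j$ and of the $w_i,b_i$ with $i<j$. Its dimension is at most $3j-2$, so we can choose orthonormal $w_j,b_j\perp L_j$. For $y\in L_j$ we have
$$\langle a_j,y\rangle=\langle p_j,y\rangle=\langle p_{j-1},y\rangle,\qquad\langle b_j,y\rangle=0.\tag{10}$$
This applies to $y=R_{f_{j-1}}q_i$ for every $i\leqslant j$.

Put $u(x)=\langle a_j,x\rangle-\beta_j$ and $v(x)=\langle b_j,x\rangle$, and consider
$$D_{j,k}=\{x\mid u(x)\sin k\phi+v(x)\cos k\phi\geqslant0\},\qquad1\leqslant k\leqslant M-1 .$$
We check the hypotheses of Lemma 4.2 with $B=\{q_j\}$. By (9) and (10), the limits of the earlier orbits have $u>0$ and $v=0$. This gives (a).

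Let $y=R_{f_{j-1}}q_j$ and $y^k=P_{D_{j,k}}\cdots P_{D_{j,1}}y$. We have $v(y)=0$. If $u(y)\geqslant0$, then all $y^k$ equal $y$, so (b) holds and $\langle p_j,y^{M-1}\rangle\geqslant\beta_j$.

Suppose instead that $u(y)=-r<0$. The projections act in the plane spanned by the orthonormal vectors $a_j,b_j$. Each one moves the point onto the next boundary line, turning it through the angle $\phi$. Thus
$$\big(u(y^k),v(y^k)\big)=r\cos^k\phi\,(-\cos k\phi,\ \sin k\phi).$$
For $l\leqslant k$ we have $y^k\in D_{j,l}$, because $\sin(k-l)\phi\geqslant0$. The set $Z(f_{j-1})$ is the intersection of the $D_{i,l}$ with $i<j$. Their inner normals have the positive inner product $c\sin l\phi\sin k\phi$ with that of $D_{j,k}$. So $y^k\in Z(f_{j-1})$ by (∗), and (b) holds. Further, $u(y^{M-1})=r\cos^M\phi$, which means that
$$y^{M-1}\in y+\frac rc\,a_j+\mathbf Rb_j .$$
By (8) and (10), $\langle p_j,y^{M-1}\rangle=\langle a_j,y\rangle+r=\beta_j$.

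In both cases, let $f_j$ be obtained by adding $D_{j,1},\dots,D_{j,M-1}$ with tolerance $\eta$. Since $\|p_j\|<1$, (9) holds for $i=j$. For $i<j$ it follows from (10) and the preceding step. This completes the construction.

Let $\hat x$ be the output. Choose a unit vector $w$ which is orthogonal to all the $q_i,w_i,b_i$ and satisfies $\langle w,\hat x\rangle\leqslant0$. Put
$$a_*=p_N+\sqrt{c-\|p_N\|^2}\,w,\qquad D=\{x\mid\langle a_*,x\rangle\geqslant\beta_{N+1}\},\qquad z_*=a_*/c .$$
Then $\|a_*\|^2=c$, $\langle a_*,z_*\rangle=\langle a_j,z_*\rangle=1$ and $\langle b_j,z_*\rangle=0$. Hence $z_*\in Z(f_N)\cap D$. By (9), all $N$ limits lie in $\operatorname{int}D$. Let $f$ be obtained from $f_N$ by adding $D$, with $B=\emptyset$.

From $z_*\in Z(f)\subset D$ and (4), we get
$$\frac{\beta_{N+1}}{\sqrt c}\leqslant d\leqslant\frac1{\sqrt c},\qquad\|z_*-z_0\|^2\leqslant\frac{1-\beta_{N+1}^2}c .$$
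On the other hand, $\|\hat x-z_*\|\geqslant\langle w,z_*\rangle=\sqrt{c-\|p_N\|^2}/c$. Using (8), we obtain
$$\frac{\|\hat x-z_0\|}d\geqslant\sqrt{\frac{1-c}{1+(N-1)c}}-\sqrt{1-\beta_{N+1}^2}.$$
As $M\to\infty$ and $\eta\to0$, we have $c\to1/2$ and $\beta_{N+1}\to1$, so the right side tends to $1/\sqrt{N+1}$. Together with Theorem 3.1, this proves (2). □

**Remark 5.2.** If $\dim H=\infty$, the same bound holds for methods that run $N$ rounds with any finite number of orbits in each round and output a finite list. Every point of the list then satisfies the inequality. To see this, take $B$ to be the set of points chosen in round $j$, include all of them in $L_j$, and choose $w$ orthogonal to the list as well. In particular, the bound holds for a randomized method with finitely many possible seeds, simultaneously for all the seeds.

In a fixed dimension the directions have to be reused. We work in stages of decreasing scale, and within a stage we fix one coordinate for each orbit, as in [12]. Two projections take the place of the half turn.

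**Theorem 5.3.** *Let $m\geqslant4$. For every $N$-orbit method on $\mathbf R^m$ there is $f\in\mathcal G$, with $x_0\notin Z(f)$, for which*
$$\|\hat x-z_0\|\geqslant\frac{e^{-29N/m}}{5000\sqrt{N+1}}\,d .$$
*Consequently, (3) holds.*

**Proof.** By Theorem 5.1 we may assume $m\leqslant3N$. Put $p=\lfloor m/2\rfloor-1$ and $K=\lceil N/p\rceil$, and allow the method $Kp$ orbits. Write the points of $\mathbf R^m$ as $(h,w)$, with $h\in\mathbf R$ and $w=(\xi,\zeta)\in\mathbf R^p\times\mathbf R^{m-1-p}$. Note that $m-1-p\geqslant p+1$. We may assume $x_0=(-1,0)$. Put
$$|w|=\|\xi\|_\infty+2\|\zeta\|,\qquad\gamma_k=\frac{40^{-k}}3,\qquad r_k=\frac{8^{-k}\gamma_K}{2p}.$$

Call a functional *admissible* if it has the form $\ell(w)=\pm\xi_i+2\langle b,\zeta\rangle$ with $\|b\|=1$. Such a functional satisfies $\ell(w)\leqslant|w|$ and has Euclidean norm $\sqrt5$. By compactness of the unit sphere, there is a finite set $\Lambda$ of admissible functionals with $\max_{\ell\in\Lambda}\ell(w)\geqslant|w|/2$ for all $w$.

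Except for the last one, every half-space that we add has the form $\{h\geqslant\text{const}+\gamma\ell(w)\}$, with $\ell$ admissible and $0<\gamma\leqslant1/3$. Finitely many such half-spaces always intersect. Any two of their inner normals $(1,-\gamma\ell)$ have inner product at least $1-5/9$. So hypothesis (b) of Lemma 4.2 is automatic by (∗).

We show that, after $kp$ answers, there are $\beta\leqslant0$ and $c\in\mathbf R^p\times\{0\}$ with the following properties, where $\gamma=\gamma_k$ and $r=r_k$:

(A) the limit $(h,w)$ of every orbit answered so far satisfies $h>\beta+\gamma|w-c|$;

(B) $U_k:=\{(h,w)\mid h\geqslant\beta-\gamma r,\ |w-c|\leqslant r\}\subset Z(f)\cap U_0$.

For $k=0$, take $f=0$, $\beta=0$ and $c=0$. Assume (A) and (B) for some $k<K$.

*Beginning of the stage.* Add the half-spaces $\{h\geqslant\beta+\gamma(\ell(w-c)-2r)\}$ for $\ell\in\Lambda$. They contain $U_k$, and by (A) their interiors contain the earlier limits. From now on, every point of $Z(f)$ satisfies
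$$h-\beta\geqslant\gamma\left(\tfrac12|w-c|-2r\right).\tag{11}$$

*The next $p$ orbits.* Put $\eta=\gamma r/(8(p+1))$ and $I_0=\{1,\dots,p\}$. We construct sets $I_j\subset I_{j-1}$ with $p-j$ elements, so that the limits of the first $j$ orbits of this stage satisfy
$$h>\beta-(j+1)\eta+\gamma\max_{l\in I_j}|\xi_l-c_l|.\tag{12}$$
Here the maximum over the empty set is $0$.

Let $q$ be the $j$th point chosen in this stage, and let $y=R_fq=(\bar h,\bar\xi,\bar\zeta)$. Choose $i\in I_{j-1}$ maximizing $|\bar\xi_i-c_i|$, and choose $s_i=\pm1$ with $s_i(\bar\xi_i-c_i)\geqslant0$. Put $I_j=I_{j-1}\setminus\{i\}$. Choose a unit vector $b$ orthogonal to $\bar\zeta$ and to the $\zeta$-components of the $j-1$ earlier limits of this stage. Define
$$D_\pm=\big\{h\geqslant\beta-j\eta+\gamma\big(s_i(\xi_i-c_i)\pm2\langle b,\zeta\rangle\big)\big\}.$$
All earlier limits lie in the interiors of $D_+$ and $D_-$. For previous stages this follows from (A), and for the present stage from (12) with $j-1$ in place of $j$.

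Let $y'=P_{D_-}P_{D_+}y$ and $\Delta=\beta-j\eta+\gamma|\bar\xi_i-c_i|-\bar h$. If $\Delta\leqslant0$, then $y'=y$. If $\Delta>0$, then $y$ violates both inequalities by $\Delta$. The normals $n_\pm=(1,-\gamma s_ie_i,\mp2\gamma b)$ satisfy $\|n_\pm\|^2=1+5\gamma^2$ and $\langle n_+,n_-\rangle=1-3\gamma^2$. Hence $y'=y+\lambda_+n_++\lambda_-n_-$, where
$$\lambda_+=\frac\Delta{1+5\gamma^2},\qquad\lambda_-=\frac{8\gamma^2\lambda_+}{1+5\gamma^2},\qquad\lambda_++\lambda_-=\frac{1+13\gamma^2}{(1+5\gamma^2)^2}\,\Delta\geqslant\Delta .$$
The last inequality holds because $\gamma^2\leqslant1/9<3/25$. In either case, the $h$-coordinate of $y'$ is at least $\beta-j\eta+\gamma|\bar\xi_i-c_i|$, and the coordinates $\xi_l$ with $l\neq i$ are unchanged. Adding $D_+,D_-$ with $B=\{q\}$ and tolerance $\eta/2$ therefore gives (12).

*End of the stage.* All the signs $s=(s_1,\dots,s_p)$ have now been chosen. Put
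$$c^+=c-\frac r2(s,0),\qquad\beta^+=\beta-\frac{\gamma r}4,$$
and use these to define $U_{k+1}$. A point of $U_{k+1}$ satisfies $h\geqslant\beta-3\gamma r/8$ and $|w-c|\leqslant5r/8$, so it belongs to $U_k$. For each pair $D_\pm$ of this stage, it also satisfies
$$s_i(\xi_i-c_i)\pm2\langle b,\zeta\rangle\leqslant-\frac r2+|w-c^+|\leqslant-\frac{3r}8 ,$$
so it belongs to $D_\pm$. This proves (B) for $k+1$.

By (A) and (12), every limit obtained so far satisfies $h-\beta>-\gamma r/8$. It also satisfies (11). Combine these two inequalities with weights $19/20$ and $1/20$, and use $|w-c|\geqslant|w-c^+|-r/2$. We get
$$h-\beta>\frac\gamma{40}|w-c|-\frac{35}{160}\gamma r\geqslant\frac\gamma{40}|w-c^+|-\frac{37}{160}\gamma r .$$
Since $37/160<1/4$, this proves (A) for $k+1$.

*The last half-space.* Now let $\beta,c,\gamma,r$ be the data for $k=K$, and let $\mathbf 1=(1,\dots,1)\in\mathbf R^p$. The two points $(\beta-\gamma r,\ c\pm r(\mathbf 1,0))$ lie in $U_K$ and are at distance $2r\sqrt p$ from each other. So one of them, say $z=(h_z,\xi_z,0)$, satisfies $\|\hat x-z\|\geqslant r\sqrt p$.

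Since $z\in U_0$ and $\beta\leqslant0$, we have $-1/2\leqslant h_z\leqslant0$ and $\|\xi_z\|_1\leqslant pr_0=\gamma/2$. By (A), the limit $y=(h,\xi,\zeta)$ of each answered orbit satisfies $h-h_z>\gamma\|\xi-\xi_z\|_\infty$. Therefore
$$\langle z-x_0,y-z\rangle=(1+h_z)(h-h_z)+\langle\xi_z,\xi-\xi_z\rangle>0 .$$
So we may add the half-space $\{x\mid\langle z-x_0,x-z\rangle\geqslant0\}$, with $B=\emptyset$. For the resulting function, $z_0=z$ and $0<d\leqslant2$. Hence
$$\frac{\|\hat x-z_0\|}d\geqslant\frac{r_K\sqrt p}2=\frac{320^{-K}}{12\sqrt p}.$$
Finally, $m/5\leqslant p\leqslant3N/2$ and $K\leqslant5N/m+1$. Since $320^5<e^{29}$ and $12\cdot320\sqrt{3/2}<5000$, the stated bound follows. Together with Theorem 3.4, it gives (3). □

We can now answer the question of Section 1.

**Theorem 5.4.** *For $m\geqslant4$ and $0<\varepsilon<1$, let $N(\varepsilon,m)$ be the least $N\in\mathbf N$ with $E_N(\mathbf R^m)\leqslant\varepsilon$. There are absolute constants $c_1,c_2>0$ such that*
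$$c_1\,m\log\Big(1+\frac1{m\varepsilon^2}\Big)\leqslant N(\varepsilon,m)\leqslant c_2\,m\log\Big(1+\frac1{m\varepsilon^2}\Big).$$

**Proof.** Put $u=1/(m\varepsilon^2)$ and $N=N(\varepsilon,m)$. If $u\leqslant1$, Theorem 3.1 gives $N\leqslant mu\leqslant m\log(1+u)/\log2$. If $u>1$, Theorem 3.4 gives $N\leqslant\lceil32m\log(1600u)\rceil$. This proves the upper estimate.

If $3N+1\leqslant m$, then (2) gives $2N\geqslant N+1\geqslant mu\geqslant m\log(1+u)$. Otherwise $t=N/m\geqslant1/3$, and (3) gives $u\leqslant2\cdot5000^2\,te^{58t}$. So $\log(1+u)$ is at most an absolute constant times $t$. This proves the lower estimate. □

As an application, we obtain the exact cost of computing a metric projection from a nonexpansive retraction.

**Corollary 5.5.** *Let $\dim H\geqslant3N+1$. Among deterministic methods that evaluate an unknown nonexpansive retraction $T$ of $H$ at $N$ points, the least worst-case relative error in approximating $P_{F(T)}(x_0)$ is $1/\sqrt{N+1}$.*

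**Proof.** The proof of Theorem 3.1 applies with $T$ in place of $R$. Conversely, $R_f$ is a nonexpansive retraction whose values can be read from the orbits, so Theorem 5.1 applies. □

A retraction satisfies $\operatorname{dist}(x,F(T))\leqslant\|x-Tx\|$. Hence, for nonexpansive mappings with a linear error bound, no deterministic method improves the rate $n^{-1/2}$ found in [3,13] uniformly in the dimension.

**Remark 5.6.** The class $C^\infty$ in the lower bounds cannot be replaced by the real-analytic class. The minimizers of a real-analytic convex function form an affine subspace. Whenever $F(\mathcal S)$ is an affine subspace, (5) forces $Rx_0=z_0$, so one orbit suffices.
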